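# A Donsker theorem for functional principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional principal component regression (FPCR) estimator has no nondegenerate limit law under scalar scaling. Yeon (2026) showed that, after operator scaling, its law is close to a Gaussian law that depends on the design and changes with the sample size. We ask whether these laws converge in the supremum norm. They do, once one factor is removed from the scaling. For Sobolev-valued regressors, the scaled estimation error converges in $C[0,1]$ to a Gaussian process that depends neither on the regressor distribution nor on the truncation rule. For $L^2$-valued regressors, its primitive converges to Brownian motion. No eigengap condition and no upper bound on the truncation level are needed.

We determine exactly the error laws for which this holds for every design. For regular tails, the condition is $\mathsf E[\varepsilon^2\log_+|\varepsilon|]<\infty$ when the truncation level is chosen from the regressors, and $\mathsf E[\varepsilon^2\log_+^3|\varepsilon|]<\infty$ when it may be chosen after seeing the responses. Finite variance is not enough. As an application, the supremum-norm test for the slope has universal critical values that remain valid after selection.

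## 1 Introduction

### 1.1 Background

In scalar-on-function regression (SoFR), a real response depends linearly on a regressor in a Hilbert space $\mathbb H$ through a slope $\beta$. The FPCR estimator $\hat\beta_J$ is the least squares fit on the leading $J$ sample principal components. It attains optimal rates (Hall and Horowitz, 2007), but no scalar multiple of $\hat\beta_J-\beta$ has a nondegenerate limit in $\mathbb H$ (Cardot et al., 2007).

Inference has therefore mostly used real-valued summaries. These include quadratic forms (Cardot et al., 2003; Hilgert et al., 2013; Lei, 2014), self-normalized squared distances (Kutta et al., 2022), suprema of standardized projections (Leung and Tam, 2021), and maxima of cross-covariances (Lin and Lin, 2025). Weak convergence in $C[0,1]$ is available for a fixed principal component (Holzmann and Wilk, 2026), which does not cover $J\to\infty$.

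The closest work is Yeon (2026), who studies
$$T_J=\sqrt{n/J}\,\widehat\Gamma_J^{1/2}(\hat\beta_J-\beta),$$
where $\widehat\Gamma_J^{1/2}$ is the truncated square root of the sample covariance operator. That paper approximates $T_J$ by a rank-$J$ Gaussian element and by a residual bootstrap. It also introduces a test based on $\sup_u|T_J(u)|$ and validates its bootstrap calibration when $\mathbb H=\mathbb W^{1,2}([0,1])$. The validation uses fourth moments, convex eigenvalues, an eigengap condition, and a deterministic $J$ of order below $n^{1/6}$.

### 1.2 Challenges

Yeon (2026) observes that $T_J$ has approximating laws but no limiting law, and leaves open both the form of the null law of the supremum statistic and the choice of $J$. The Sobolev space enters that argument because the supremum norm is continuous on it. However, this norm is much weaker than the Sobolev norm. This suggests a question: *does the operator-scaled estimator have a limit in the norm that the test uses, and does the limit depend on how $J$ is chosen?*

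Eigenfunction perturbation cannot answer this when $J$ is comparable to $n$. Fixed-$J$ approximations also say nothing about a level selected from the responses. Finally, whitening can give a single observation a sharp peak, so that one large error may dominate the supremum.

### 1.3 Contributions

We show that $\sqrt J\,T_J$ has a design-free limit for every diverging truncation level (Theorem 2.1). We also show that our two tail conditions, for selection without and with the responses, are necessary (Theorem 2.2). To our knowledge, this is the first functional limit theorem for FPCR that is valid under arbitrary selection of a diverging $J$. It gives the null law and local power of the supremum test. It also extends the bootstrap validity of that test to data-driven $J=o(n)$, and shows that validity fails when $J$ is proportional to $n$.

The form of the limit comes from a classical fact: a Gaussian series has the same law in every orthonormal basis (Itô and Nisio, 1968). Recovering root-$n$ limits by weakening the norm is also a known idea (Castillo and Nickl, 2013). With $2+\delta$ moments, tightness follows from Kolmogorov's chaining.

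The main work lies in the exact conditions. Their logarithms come from the Rademacher–Menshov inequality, and our counterexamples adapt the Hilbert-type matrix that shows its sharpness. The doubly exponential blocks are those of Tandori's theorem. See Kashin and Saakyan (1989) for these results on orthogonal series. For sufficiency, we use a chaining argument in which at most one observation is large on each dyadic interval.

### 1.4 Organization of the paper

Section 2 states the limit theorems, Section 3 applies them, and Section 4 concludes. The proofs are in Appendices A–D.

## 2 Main results

### 2.1 SoFR models

We observe $n$ independent copies $(Y_i,X_i)$ of
$$Y=\mu+\langle\beta,X\rangle+\varepsilon,\qquad \mathsf E[\varepsilon|X]=0,\qquad \mathsf E[\varepsilon^2|X]=\sigma^2\in(0,\infty).$$
Throughout, $\mathsf E\|X\|^2<\infty$ and the covariance operator $\Gamma$ of $X$ is injective. Nothing else is assumed about $X$ or $\beta$.

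We treat two settings together, each with an injective map $L:\mathbb H\to C[0,1]$ and a centered continuous Gaussian process $B$.

- **(S)** $\mathbb H=\mathbb W^{1,2}([0,1])$ with $\|f\|^2=\int(f^2+f'^2)$, and $Lf=f$. The covariance of $B$ is the reproducing kernel of $\mathbb H$:
$$\mathsf E[B(u)B(v)]=\frac{\cosh(u)\cosh(1-v)}{\sinh 1},\qquad u\le v.$$
- **(L)** $\mathbb H=L^2([0,1])$, $Lf(u)=\int_0^uf$, and $B$ is standard Brownian motion.

### 2.2 FPCR estimator and its scaled error

Let $\widehat\Gamma=n^{-1}\sum_i(X_i-\bar X)^{\otimes2}$ have rank $\hat r$ and ordered eigenpairs $(\hat\gamma_j,\hat\phi_j)$, chosen as functions of $\mathcal X_n=\{X_i\}_{i\le n}$. Put $\widehat\Gamma_J^a=\sum_{j\le J\wedge\hat r}\hat\gamma_j^a\hat\phi_j^{\otimes2}$ and $\widehat\Pi_J=\widehat\Gamma_J^0$. The estimator and its scaled error are
$$\hat\beta_J=\widehat\Gamma_J^{-1}\,\frac1n\sum_{i=1}^n(Y_i-\bar Y)(X_i-\bar X),\qquad Z_J=\sqrt n\,\widehat\Gamma_J^{1/2}(\hat\beta_J-\beta).$$
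Thus $Z_J=\sqrt J\,T_J$. Taking $J\ge\hat r$ means that nothing is truncated.

### 2.3 Limit theorems

Define
$$w(t)=\sup_{s\ge t}\ s^2\operatorname*{ess\,sup}\mathsf P(|\varepsilon|>s\,|\,X),\qquad t\ge0.$$
For $k\in\{1,2\}$, consider the condition
$$\int_1^\infty w(t)\,(\log t)^{2k-1}\,\frac{dt}{t}<\infty.\tag{M$_k$}$$

A bounded conditional moment of any order above two implies both conditions. If $\varepsilon$ is independent of $X$, Fubini's theorem gives
$$\mathsf E[\varepsilon^2\log_+^{2k}|\varepsilon|]<\infty\ \Longrightarrow\ (\mathrm M_k)\ \Longrightarrow\ \mathsf E[\varepsilon^2\log_+^{2k-1}|\varepsilon|]<\infty .$$
The second implication is an equivalence for *regular tails*, meaning that $t^2\mathsf P(|\varepsilon|>t)$ is eventually comparable to a nonincreasing function. For example, let
$$\mathsf P(|\varepsilon|>t)\asymp t^{-2}(\log t)^{-a}.\tag{2.1}$$
Then the variance is finite for $a>1$, (M$_1$) means $a>2$, and (M$_2$) means $a>4$.

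**Theorem 2.1.** *In either setting, let $\hat J$ be random positive integers tending to infinity in probability.*

*(a) (Selection from the regressors) Under (M$_1$), if $\hat J$ is a function of $\mathcal X_n$, then*
$$LZ_{\hat J}\xrightarrow{\ \mathsf d\ }\sigma B\quad\text{in }C[0,1].\tag{2.2}$$

*(b) (Arbitrary selection) Under (M$_2$), (2.2) holds however $\hat J$ depends on the data. Moreover, for every $K_n\to\infty$,*
$$\max_{J,J'\ge K_n}\|LZ_J-LZ_{J'}\|_\infty\xrightarrow{\ \mathsf P\ }0.\tag{2.3}$$

*(c) (All levels at once) Under (M$_2$), for every $x>0$,*
$$\limsup_n\mathsf P\Big(\max_{J\ge1}\|LZ_J\|_\infty>\sigma x\Big)\le2\,\mathsf P(\|B\|_\infty>x).$$

This is consistent with the absence of a limit in $\mathbb H$. Given $\mathcal X_n$, the mean of $\|Z_J\|^2$ is $\sigma^2(J\wedge\hat r)$, which explains the factor $J^{-1/2}$ in $T_J$. In $C[0,1]$, that factor sends $LT_J$ to zero.

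The next theorem shows that each tail condition is necessary, law by law.

**Theorem 2.2.** *Let $k\in\{1,2\}$, and let $\varepsilon$ have any centered law with finite variance that violates (M$_k$). In either setting, there exist*

- *a bounded regressor $X$, independent of $\varepsilon$, whose covariance operator is injective with distinct eigenvalues, and*
- *truncation levels $\hat J\to\infty$, deterministic if $k=1$ and computed from the data if $k=2$,*

*such that, for $\beta=0$, $\|LZ_{\hat J}\|_\infty\to\infty$ in probability along a subsequence. The levels can be made to diverge as slowly as desired.*

These designs are tailored to the error law. Finite variance already fails for a simple design that satisfies Conditions (C1)–(C4) of Yeon (2026).

**Proposition 2.3.** *In setting (L), let $X(u)=\mathbb I(V\le u)$ with $V$ uniform on $[0,1]$, and let $J=\lfloor n^{1/9}\rfloor$. If $\varepsilon$ is independent of $X$ and satisfies (2.1) with $1<a<2$, then $\|LZ_J\|_\infty\to\infty$ in probability.*

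## 3 Statistical applications

Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|B\|_\infty$. In setting (L), $c_{0.05}\approx2.241$. In setting (S), $c_\alpha$ can be tabulated once from the representation $B(u)=\cosh(1-u)\,W(\coth1-\tanh(1-u))$, where $W$ is Brownian motion. Let $\hat\sigma^2(b)$ denote the sample variance of the $Y_i-\langle b,X_i\rangle$.

### 3.1 Hypothesis testing for the slope

To test $H_0:\beta=0$, reject when
$$S_n=\sqrt n\,\|L\widehat\Gamma_{\hat J}^{1/2}\hat\beta_{\hat J}\|_\infty/\hat\sigma(0)>c_\alpha .$$
In setting (S), $S_n$ is Yeon's supremum statistic multiplied by $\hat J^{1/2}/\hat\sigma(0)$.

**Theorem 3.1.** *Assume the conditions of Theorem 2.1(a) or (b). If $\beta=\beta_1/\sqrt n$ with $\beta_1\in\mathbb H$, then*
$$S_n\xrightarrow{\ \mathsf d\ }\|B+\sigma^{-1}L\Gamma^{1/2}\beta_1\|_\infty .$$
*The limiting rejection probability is $\alpha$ if $\beta_1=0$ and exceeds $\alpha$ otherwise. The test is consistent against every fixed $\beta\ne0$.*

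A selector such as cross-validation need not diverge under $H_0$. Under (M$_2$), Theorem 2.1(c) still bounds the limiting size by $2\alpha$, even if $\hat J$ is chosen to maximize $S_n$. Replacing $\hat J$ by $\hat J\vee K_n$, for any $K_n\to\infty$, restores the limiting size $\alpha$.

Now consider the residual bootstrap of Yeon (2026). It resamples the centered residuals of $\hat\beta_{\hat J}$, keeps the regressors and $\hat J$ fixed, and forms $Z^*_{\hat J}=\sqrt n\,\widehat\Gamma_{\hat J}^{1/2}(\hat\beta^*_{\hat J}-\hat\beta_{\hat J})$. The test rejects when $\hat\sigma(0)S_n$ exceeds the bootstrap $(1-\alpha)$-quantile of $\|LZ^*_{\hat J}\|_\infty$.

**Theorem 3.2.** *Suppose that $\mathsf E[|\varepsilon|^\theta|X]$ is bounded for some $\theta>2$. Let $\hat J\le\hat r$ be any data-driven level with $\hat J\to\infty$ and $\hat J/n\to\kappa\in[0,1)$ in probability. Under $H_0$, the rejection probability of the bootstrap test tends to*
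$$\mathsf P\big(\|B\|_\infty>\sqrt{1-\kappa}\,c_\alpha\big),$$
*which equals $\alpha$ if and only if $\kappa=0$.*

The factor $1-\kappa$ is the familiar shrinkage of least squares residuals (see El Karoui and Purdom, 2018). It does not affect the test of Theorem 3.1.

### 3.2 Confidence regions

Inverting the test gives
$$\mathcal C_n=\{b\in\mathbb H:\ \sqrt n\,\|L\widehat\Gamma_{\hat J}^{1/2}(\hat\beta_{\hat J}-b)\|_\infty\le c_\alpha\hat\sigma(b)\}.$$
Neither $Z_J$ nor $\hat\sigma(\beta)$ depends on $\beta$. Hence, under (M$_2$), (2.2) and (2.3) show that the coverage tends to $1-\alpha$ uniformly over $\beta\in\mathbb H$ and over all rules $\hat J\ge K_n$. The region is unbounded in $\mathbb H$: it controls $L\widehat\Gamma_{\hat J}^{1/2}\beta$ and is not a band for $\beta$ itself.

## 4 Conclusion

In the supremum norm, operator scaling removes both the design and the truncation rule from the first-order behavior of FPCR. The exact cost of selecting the truncation level from the responses is two logarithms in the tail condition.

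We have not studied rates of convergence or finite-sample performance. Theorem 3.1 concerns fixed directions $\beta_1$ and makes no minimax claim against high-frequency alternatives. In setting (L), the supremum of $Z_J$ itself diverges and is not covered.

## Appendix A. Preliminaries

In both settings, $Lf(u)=\langle f,\ell_u\rangle$ for some $\ell_u\in\mathbb H$, and
$$\|Lf\|_\infty\le\sqrt2\|f\|,\qquad \|(Lf)'\|_{L^2}\le\|f\|,\qquad \|\ell_u-\ell_v\|^2\le|u-v|.$$

Put $f_i=n^{-1/2}\widehat\Gamma_{\hat r}^{-1/2}(X_i-\bar X)$. Since $\widehat\Gamma_J^{1/2}(\widehat\Pi_J-\mathrm{Id})=0$, the truncation bias cancels, as noted by Yeon (2026). We obtain
$$Z_J=\sum_i\varepsilon_i\widehat\Pi_Jf_i,\qquad \sum_if_i^{\otimes2}=\widehat\Pi_{\hat r},\qquad \sum_if_i=0.\tag{A.1}$$

A finite family $(f_i)$ is *Bessel* if $\sum_i\langle f_i,v\rangle^2\le\|v\|^2$ for all $v$. The family in (A.1) is Bessel, and contractions preserve this property.

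A bounded nonincreasing function $w$ is an *envelope* for $(\varepsilon_i)$ if $t^2\mathsf P(|\varepsilon_i|>t)\le w(t)$ for all $i,t$. In that case,
$$\mathsf E[\varepsilon_i^2;|\varepsilon_i|>t]\le w(t)+2\int_t^\infty w(s)\,\frac{ds}{s}.$$
So (M$_1$) makes the $\varepsilon_i^2$ uniformly integrable.

Let $t_{-1}=0$, $t_m=2^{2^m}$ for $m\ge0$, and
$$\Lambda_k(x)=\sum_{m\ge0:\ t_m\ge x}4^{km}w(t_{m-1}).$$
By monotonicity, (M$_k$) is equivalent to $\Lambda_k(0)<\infty$. It then implies $\Lambda_k(x)\to0$ as $x\to\infty$.

Write $\mathcal D_p$ for the closed dyadic subintervals of $[0,1]$ of length $2^{-p}$. Put $\operatorname{osc}_IF=\sup_{u,v\in I}\|F(u)-F(v)\|$ and $\omega_p(F)=\max_{I\in\mathcal D_p}\operatorname{osc}_IF$. The following key estimate is proved in Appendix C.

**Proposition A.1.** *Let $(f_i)$ be a nonrandom Bessel family in $\mathbb H$, and let $(\Pi_J)$ be a finite increasing sequence of orthogonal projections. Let the $\varepsilon_i$ be independent and centered, with envelope $w$. For fixed $w$ and $\eta>0$, the following hold uniformly in all these objects.*

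*(i) Under (M$_1$), $\mathsf P\{\omega_p(\sum_i\varepsilon_iLf_i)>\eta\}\to0$ as $p\to\infty$.*

*(ii) Under (M$_1$), $\mathsf P\{\max_J|\sum_i\varepsilon_i\langle\Pi_Jf_i,v\rangle|>\lambda\}\le C\|v\|^2/\lambda^2$ for all $v$ and $\lambda>0$.*

*(iii) Under (M$_2$), $\mathsf P\{\max_J\omega_p(\sum_i\varepsilon_iL\Pi_Jf_i)>\eta\}\to0$ as $p\to\infty$.*

*(iv) For $\theta>2$, $\mathsf E\max_J|\sum_i\varepsilon_i\langle\Pi_Jf_i,v\rangle|^\theta\le C_\theta\|v\|^\theta\max_i\mathsf E|\varepsilon_i|^\theta$.*

We use three published facts.

**(F1)** For any orthonormal basis $(e_j)$ of $\mathbb H$ and independent standard normal $\xi_j$, the series $\sum_j\xi_jLe_j$ converges uniformly almost surely and has the law of $B$ (Itô and Nisio, 1968). The distribution function of $\|B\|_\infty$ is continuous, and strictly increasing on $(0,\infty)$ (Lifshits, 1995).

**(F2)** If $S$ is a sum of independent symmetric random vectors, each of norm at most $\lambda$, then $\mathsf P(\|S\|>3\lambda)\le4\mathsf P(\|S\|>\lambda)^2$. This is Hoffmann-Jørgensen's inequality (Ledoux and Talagrand, 1991, Proposition 6.7).

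**(F3)** If $x_1,\dots,x_N$ have norm at least $R$ in a normed space, an open ball of radius $R$ contains at most $\binom N{\lfloor N/2\rfloor}$ of the sums $\sum\pm x_i$ (Kleitman, 1970; Bollobás, 1986, Chapter 4).

For the lower bounds, suppose that the $\varepsilon_i$ are i.i.d. and independent of vectors $x_i$. Take independent copies $\varepsilon_i',\varepsilon_i''$, and put $\tilde\varepsilon_i=(\varepsilon_i'-\varepsilon_i'')/2$. We may represent $\varepsilon_i$ as $(\varepsilon_i'+\varepsilon_i'')/2\pm\tilde\varepsilon_i$ with an independent fair sign. Applying (F3) to these signs gives
$$\mathsf P\Big(\Big\|\sum_i\varepsilon_ix_i\Big\|<R\Big)\le\mathsf E\min(1,N_R^{-1/2}),\qquad N_R=\#\{i:|\tilde\varepsilon_i|\,\|x_i\|\ge R\}.\tag{A.2}$$
For large $t$, we also have $\mathsf P(|\tilde\varepsilon|>t)\ge\frac12\mathsf P(|\varepsilon|>3t)$.

## Appendix B. Proof of the theorems

### B.1 Proof of Theorem 2.1

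Take $\sigma=1$. Almost surely, $\|\widehat\Gamma-\Gamma\|_{\rm op}\to0$ and $\max_i\|X_i-\bar X\|=o(\sqrt n)$. Condition on such a regressor sequence. The argument below applies to any triangular array of independent, centered, unit-variance errors with envelope $w$, and is therefore uniform over such errors.

*Step 1: the projections exhaust the space.* For $x\in\mathbb H$,
$$\|(\mathrm{Id}-\widehat\Pi_K)\Gamma x\|\le(\hat\gamma_{K+1}+\|\widehat\Gamma-\Gamma\|_{\rm op})\|x\|.$$
The range of $\Gamma$ is dense and $\{\ell_u\}$ is compact. Hence $\rho_{n,K}=\sup_u\|(\mathrm{Id}-\widehat\Pi_K)\ell_u\|$ satisfies $\lim_K\limsup_n\rho_{n,K}=0$.

*Step 2: the components beyond $K$.* For $J\ge K$, let $R_J=L(Z_J-Z_K)$. Then
$$R_J(u)=\sum_i\varepsilon_i\langle\widehat\Pi_Jf_i,(\mathrm{Id}-\widehat\Pi_K)\ell_u\rangle .$$
By Proposition A.1(ii), the probability that $\max_J|R_J(u)|>\eta/2$ at some point of the grid of mesh $2^{-p}$ is at most $C2^p\rho_{n,K}^2/\eta^2$. Parts (i) and (iii), applied with the projections $\widehat\Pi_J-\widehat\Pi_K$, control $\omega_p(R_J)$. Letting $n$, then $K$, then $p$ tend to infinity gives
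$$\lim_K\limsup_n\sup_{J\ge K}\mathsf P(\|R_J\|_\infty>\eta)=0\quad\text{under (M}_1),\tag{B.1}$$
$$\lim_K\limsup_n\mathsf P\Big(\max_{J\ge K}\|R_J\|_\infty>\eta\Big)=0\quad\text{under (M}_2).\tag{B.2}$$

*Step 3: the first $K$ components.* For fixed $K$ and large $n$, the vectors $(\langle f_i,\hat\phi_j\rangle)_{i\le n}$, $j\le K$, are orthonormal in $\mathbb R^n$. Their entries are bounded by $(n\hat\gamma_K)^{-1/2}\max_i\|X_i-\bar X\|\to0$. By Lindeberg's theorem, $(\langle Z_K,\hat\phi_j\rangle)_{j\le K}$ is asymptotically standard normal.

Put $G_J=\sum_{j\le J}\xi_j\hat\phi_j$. The map $x\mapsto(\sum_{j\le J}x_jL\hat\phi_j)_{J\le K}$ is $\sqrt2$-Lipschitz into $C[0,1]^K$ with the maximum norm. So the Prokhorov distance $d$ between $(LZ_J)_{J\le K}$ and $(LG_J)_{J\le K}$ tends to zero.

Complete the $\hat\phi_j$ to a basis and realize $B$ by (F1). Jensen's inequality gives $\mathsf E\omega_p(B-LG_K)\le\mathsf E\omega_p(B)$, which tends to zero as $p\to\infty$. Also, $\operatorname{var}(B-LG_K)(u)\le\rho_{n,K}^2$. Hence $\lim_K\limsup_n\mathsf P(\|B-LG_K\|_\infty>\eta)=0$.

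*Step 4: conclusion.* Step 3 and (B.1) give
$$\lim_K\limsup_n\sup_{J\ge K}d(LZ_J,B)=0.\tag{B.3}$$
Integrating over the regressors and using $\mathsf P(\hat J<K)\to0$ proves (a).

On $\{\hat J\ge K\}$, we have $\|LZ_{\hat J}-LZ_K\|_\infty\le\max_{J\ge K}\|R_J\|_\infty$ for any $\hat J$. Thus (B.2) and Step 3 prove (b), including (2.3).

For (c), Lévy's inequality gives $\mathsf P(\max_{J\le K}\|LG_J\|_\infty>x)\le2\mathsf P(\|B\|_\infty>x)$. By Step 3 and (B.2), the upper limit in (c) is at most $2\mathsf P(\|B\|_\infty>x-2\eta)$. Let $\eta\downarrow0$. ∎

### B.2 Proof of Theorem 2.2

*Step 1: thresholds.* Condition (M$_k$) fails for $\tilde\varepsilon$ as well. Put $\eta_m=\sup_{t_m\le t<t_{m+1}}t^2\mathsf P(|\tilde\varepsilon|>t)$. The function $w$ associated with $\tilde\varepsilon$ satisfies $w(t_m)\le\sum_{l\ge m}\eta_l$, so $\sum_m4^{km}\eta_m=\infty$. Choose $\tau_m\ge t_m$ such that $\pi_m=\mathsf P(|\tilde\varepsilon|>\tau_m)$ satisfies $\sum_m4^{km}\tau_m^2\pi_m=\infty$.

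Split $\{6,7,\dots\}$ into consecutive finite intervals $M_1,M_2,\dots$ with $\sum_{m\in M_s}4^{km}\tau_m^2\pi_m\ge s^3$. For $m\in M_s$, put $\nu_m=4^{km}\tau_m^2/s^2$. Since $m\ge s$,
$$\nu_m\ge t_m^2,\qquad\sum_{m\in M_s}\nu_m\pi_m\ge s.\tag{B.4}$$

*Step 2: blocks with high peaks.* We first work in $L^2([0,1])$. Fix $m\ge6$, and set $p=2^{m-3}$, $r=2^{m-5}$ and $N=2^r$.

Let $x_1(u)\in\{0,\dots,N-1\}$ be the integer formed by the binary digits $p+2,\dots,p+1+r$ of $u$. If $k=2$, let $x_2(u)$ be formed by the next $r$ digits. For $I\in\mathcal D_p$, let $\psi_I$ be the normalized Haar function on $I$, positive on the left half. Define
$$\phi_{I,\mathbf x}(u)=N^{k/2}\psi_I(u)\prod_{l\le k}\mathbb I\{x_l(u)=x_l\},\qquad\mathbf x\in\{0,\dots,N-1\}^k.$$

These $d_m=2^pN^k$ functions are orthonormal, and $d_m^3\le t_m$. Call their span block $m$. They depend only on the first $2p$ digits and integrate to zero on every interval of $\mathcal D_p$. Different blocks are therefore orthogonal.

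The matrix
$$O_{ax}=\frac1{N\sin\{\pi(a-x-\frac12)/N\}},\qquad0\le a,x<N,$$
is orthogonal. Indeed, up to signs of rows and columns, it is the matrix of inner products between the discrete Fourier basis with centered frequencies and its translate by $1/2$. For $a\ge N/2$, the bound $\sin y\le y$ gives
$$\sum_{x<a}O_{ax}\ge\frac1\pi\sum_{j=1}^a\frac1j\ge\frac{\log N}{2\pi}.$$

The vectors $h_{I,\mathbf a}=\sum_{\mathbf x}\big(\prod_lO_{a_lx_l}\big)\phi_{I,\mathbf x}$ form a second orthonormal basis of the block. Call $h_{I,\mathbf a}$ *good* if every $a_l\ge N/2$. At least a quarter of the vectors are good.

For a good vector, let $Q$ be the identity if $k=1$, and the projection onto the span of the $\phi_{I',\mathbf x}$ with $x_2<a_2$ if $k=2$. Integrate $Qh_{I,\mathbf a}$ up to the first point of the left half of $I$ at which $x_1(u)=a_1$. Each $\phi_{I,\mathbf x}$ with $x_1<a_1$ has integral $1/(2\sqrt{d_m})$ over this range, and the others have integral zero. Thus, for an absolute $c>0$,
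$$\|LQh_{I,\mathbf a}\|_\infty\ge c\,2^{km}d_m^{-1/2}.\tag{B.5}$$
In setting (S), transport everything by the isometry of Lemma D.2. This only changes $c$.

*Step 3: the design.* Complete the $\phi_{I,\mathbf x}$ of all blocks to an orthonormal basis of $\mathbb H$. Stage $s$ consists of the blocks in $M_s$ and the $s$-th added vector, if there is one. Treat that vector as a block with $d=1$ and $\nu=s$, and as its only vector $h$.

Enumerate the basis as $\phi_1,\phi_2,\dots$, stage by stage and block by block. When $k=2$, order each block by increasing $x_2$. Let $\Pi_J=\sum_{j\le J}\phi_j^{\otimes2}$, and let $D_s$ be the total dimension of the first $s$ stages.

Choose $1=n_0<n_1<\cdots$ recursively, and give each block $b$ of stage $s$ the probability $q_b=\nu_b/n_s$. Take $n_s$ so large that
$$\sum_{b\text{ in stage }s}q_b\le\frac{2^{-s}}{n_{s-1}},\qquad\sum_{b\text{ in earlier stages}}\frac{d_b^3}{n_sq_b}\le\frac1s,\qquad n_s\ge sD_s^2.\tag{B.6}$$

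With probability $q_b$, let $\zeta=\pm(d_b/q_b)^{1/2}h$, with a fair sign and $h$ uniform on the second basis of block $b$. With the remaining probability, let $\zeta=0$. The coordinates $\langle\zeta,\phi_j\rangle$ are centered and orthonormal.

Choose $\gamma_j>0$ with $\gamma_{j+1}\le\gamma_j/4$, and with $\gamma_j\le q_b/d_b$ when $\phi_j$ lies in block $b$. Put $\Gamma=\sum_j\gamma_j\phi_j^{\otimes2}$ and $X=\Gamma^{1/2}\zeta$. Then $\|X\|\le1$, and $X$ has covariance $\Gamma$.

*Step 4: sample whitening keeps the peaks.* Let $n=n_s$. With probability at least $1-2^{-s}$, no observation comes from a later stage. We may therefore replace $\zeta_i$ by $\Pi_{D_s}\zeta_i$ and work in the range of $\Pi_{D_s}$. There,
$$\widehat\Gamma=\Gamma^{1/2}(\mathrm{Id}+\Xi)\Gamma^{1/2},\qquad\Xi=\Xi_0-\bar\zeta^{\otimes2},\qquad\Xi_0=\frac1n\sum_i\zeta_i^{\otimes2}-\mathrm{Id}.$$

Let $P_b$ project onto block $b$. Then $\mathsf E\|\Xi_0P_b\|_{\rm HS}^2\le d_b^2/(nq_b)$ and $\mathsf E\|\bar\zeta\|^2=D_s/n$. By (B.4) and (B.6),
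$$\mathsf E\sum_bd_b\|\Xi_0P_b\|_{\rm HS}^2\le\frac2s+\sum_{m\ge s}t_m^{-1},\qquad\mathsf E[D_s\|\bar\zeta\|^2]\le\frac1s.$$
Hence $\Delta_s=\sum_bd_b\|\Xi P_b\|_{\rm HS}^2\to0$ in probability. In particular, $\|\Xi\|_{\rm op}<1/2$ with probability tending to one.

On this event, Lemma D.1 applies. For every observation in block $m$ and every $J\le D_s$,
$$\begin{aligned}\|\sqrt n\,\widehat\Pi_Jf_i-\Pi_J\zeta_i\|&\le\|(\widehat\Gamma_J^{-1/2}\Gamma^{1/2}-\Pi_J)P_m\|_{\rm HS}\|\zeta_i\|+\sqrt2\|\bar\zeta\|\\&\le(2/q_m)^{1/2}\big(\Delta_s^{1/2}+\|\bar\zeta\|\big).\end{aligned}$$

Let $\mathcal J_s=\{D_s\}$ if $k=1$, and $\mathcal J_s=\{D_{s-1}+1,\dots,D_s\}$ if $k=2$. On a block $m\in M_s$, each operator $Q$ in (B.5) agrees with some $\Pi_J$, $J\in\mathcal J_s$. So, with probability tending to one, every good observation in every block $m\in M_s$ satisfies
$$\max_{J\in\mathcal J_s}\|L\widehat\Pi_Jf_i\|_\infty\ge\frac c2\,2^{km}\nu_m^{-1/2}=\frac{cs}{2\tau_m}.$$

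*Step 5: conclusion.* Count the good observations in blocks $m\in M_s$ for which $|\tilde\varepsilon_i|>\tau_m$. This count is binomial, with mean at least $s/4$ by (B.4), so it diverges in probability. Apply (A.2) to the vectors $(L\widehat\Pi_Jf_i)_{J\in\mathcal J_s}$ with the maximum norm. Along $n=n_s$, we obtain
$$\mathsf P\Big(\max_{J\in\mathcal J_s}\|LZ_J\|_\infty<cs/2\Big)\to0.$$

For $n_s\le n<n_{s+1}$, let $\hat J$ maximize $\|L\widehat\Gamma_J^{1/2}\hat\beta_J\|_\infty$ over $\mathcal J_s$. This level diverges, is deterministic when $k=1$, and attains the last maximum when $\beta=0$. The $D_s$ were fixed before the $n_s$, so enlarging the $n_s$ makes its growth arbitrarily slow. ∎

### B.3 Proof of Proposition 2.3

Here $\Gamma$ is the Brownian bridge covariance. Thus $\gamma_j=(\pi j)^{-2}$ and $\phi_j(u)=\sqrt2\sin(\pi ju)$, and the standardized scores are $\sqrt2\cos(\pi jV)$.

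Let $g(x)=0$ below the middle third of $[\gamma_{J+1},\gamma_J]$ and $g(x)=x^{-1/2}$ above it, with linear interpolation in between. Its Lipschitz constant is $O(J^4)$. By Weyl's inequality, $g(\widehat\Gamma)=\widehat\Gamma_J^{-1/2}$ with probability tending to one. Comparing matrix entries in the two eigenbases gives
$$\|g(\widehat\Gamma)-g(\Gamma)\|_{\rm HS}\le CJ^4\|\widehat\Gamma-\Gamma\|_{\rm HS}=o_{\mathsf P}(1).$$

The $X_i$ are bounded, and $\|g(\Gamma)(\bar X-\mathsf EX)\|=o_{\mathsf P}(1)$. Therefore, uniformly in $i$,
$$\sqrt n\,L\widehat\Pi_Jf_i(V_i)=\sum_{j\le J}\frac{2\cos(\pi jV_i)-1-\cos(2\pi jV_i)}{\pi j}+o_{\mathsf P}(1).$$
For $V_i\in[1/4,3/4]$, the sum equals $-\pi^{-1}\log J+O(1)$. Since $a<2$, we have $n\mathsf P(|\tilde\varepsilon|>R\sqrt n/\log n)\to\infty$ for every $R$. The claim follows from (A.2). ∎

### B.4 Proof of Theorem 3.1

We have $\sqrt n\,\widehat\Gamma_{\hat J}^{1/2}\hat\beta_{\hat J}=Z_{\hat J}+\sqrt n\,\widehat\Gamma_{\hat J}^{1/2}\beta$ and
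$$\|\widehat\Gamma_{\hat J}^{1/2}-\Gamma^{1/2}\|_{\rm op}\le\hat\gamma_{\hat J+1}^{1/2}+\|\widehat\Gamma-\Gamma\|_{\rm op}^{1/2}=o_{\mathsf P}(1).$$
Also, $\hat\sigma(0)\to\sigma$ under local alternatives, and $\hat\sigma(0)=O_{\mathsf P}(1)$ under fixed ones. Theorem 2.1 and the injectivity of $L\Gamma^{1/2}$ give the limit law and consistency.

For $\beta_1\ne0$, write $\sigma^{-1}\Gamma^{1/2}\beta_1=te$ with $\|e\|=1$ and $t>0$. By (F1), $B=\xi Le+B'$ with $\xi$ and $B'$ independent. The function $F(y)=\mathsf P(\|B'+yLe\|_\infty\le c_\alpha)$ is even, vanishes at infinity, and is nonincreasing in $|y|$ by Anderson's inequality. It is therefore a nonzero mixture of indicators of bounded symmetric intervals. Hence $\mathsf EF(\xi+t)<\mathsf EF(\xi)=1-\alpha$. ∎

### B.5 Proof of Theorem 3.2

We may assume $\theta\le4$. Under $H_0$, (A.1) shows that the residuals satisfy
$$\hat\varepsilon_i=\varepsilon_i-\bar\varepsilon-\langle Z_{\hat J},f_i\rangle,\qquad\sum_i\hat\varepsilon_i^2=\sum_i(\varepsilon_i-\bar\varepsilon)^2-\|Z_{\hat J}\|^2.$$
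Proposition A.1(iv), with $v=f_i$, gives $n^{-1}\sum_i|\hat\varepsilon_i|^\theta=O_{\mathsf P}(1)$.

For $J\le\hat r$, $\|Z_J\|^2$ is the quadratic form in the errors of a projection matrix of rank $J$. Given $\mathcal X_n$, its off-diagonal part has variance at most $2\sigma^4J$. Its diagonal part differs from $\sigma^2J$ by $O(n^{2/\theta})$ in $L^{\theta/2}$, by the von Bahr–Esseen inequality. Both $\|Z_J\|^2$ and $\sigma^2J$ increase with $J$, so a finite grid of values of $J/n$ yields
$$\max_{J\le\hat r}\big|\|Z_J\|^2-\sigma^2J\big|=o_{\mathsf P}(n).$$
Thus $\hat s^2=n^{-1}\sum_i\hat\varepsilon_i^2\to(1-\kappa)\sigma^2$ in probability.

Given the data, $Z^*_{\hat J}=\sum_i\varepsilon_i^*\widehat\Pi_{\hat J}f_i$. On events of probability arbitrarily close to one, the $\varepsilon_i^*/\hat s$ have a fixed envelope $C\min(1,t^{2-\theta})$. By the uniformity in (B.3), the bootstrap law of $LZ^*_{\hat J}/\hat s$ converges in probability to that of $B$. The bootstrap quantile therefore tends to $\sigma\sqrt{1-\kappa}\,c_\alpha$. Theorem 2.1(b) and (F1) finish the proof. ∎

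## Appendix C. Maximal inequalities

In this appendix, $\mathbb B$ is a finite-dimensional normed space. The maps $F_i:[0,1]\to\mathbb B$ are nonrandom and satisfy $\|F_i(u)-F_i(v)\|^2\le|u-v|$. The first lemma is the Rademacher–Menshov argument in a form that can be iterated.

**Lemma C.1.** *Fix an integer $r\ge1$. Suppose that for each interval $I=[u,v]$ there are $b_{iI}\ge0$ with*
$$\|F_i(v)-F_i(u)\|\le b_{iI}+a(2^{-r}|I|)^{1/2},\qquad\sum_ib_{iI}^2\le A^2|I|.$$
*Then for each interval $I$ there are $b_i\ge0$ with*
$$\operatorname{osc}_IF_i\le b_i+(5a+2)(2^{-r}|I|)^{1/2},\qquad\sum_ib_i^2\le(2rA)^2|I|.$$

*Proof.* Any point of $I$ can be reached from the left endpoint by at most one dyadic subinterval of $I$ of each generation $l\le r$, followed by a step of length at most $2^{-r}|I|$. Take
$$b_i=2\sum_{l=1}^r\Big(\sum_{I'\text{ of generation }l}b_{iI'}^2\Big)^{1/2}.$$
The first bound follows from $2\sum_{l\ge1}2^{-l/2}<5$, and the second from Minkowski's inequality. ∎

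**Lemma C.2.** *Suppose that for every $r$ and $I$ there are $b_i\ge0$ with*
$$\operatorname{osc}_IF_i\le b_i+12(2^{-r}|I|)^{1/2},\qquad\sum_ib_i^2\le16r^{2k}|I|.$$
*If $(\varepsilon_i)$ has envelope $w$, then for $\lambda\ge|I|^{1/2}$,*
$$\sum_i\mathsf P(|\varepsilon_i|\operatorname{osc}_IF_i>\lambda)\le C|I|\lambda^{-2}\Lambda_k(\lambda|I|^{-1/2}).$$

*Proof.* Put $x_i=\lambda^{-1}\operatorname{osc}_IF_i$. Let group $m\ge0$ consist of the $i$ with $t_{m-1}<1/x_i\le t_m$. It is empty unless $t_m\ge\lambda|I|^{-1/2}$.

Taking $r=2^{m+1}+10$ gives $x_i\le b_i/\lambda+1/(2t_m)$. Hence $x_i\le2b_i/\lambda$ in group $m$, and the sum of $x_i^2$ over the group is at most $C4^{km}|I|\lambda^{-2}$. Finally, $\mathsf P(|\varepsilon_i|>1/x_i)\le x_i^2w(t_{m-1})$ in the group. Sum over $m$. ∎

**Lemma C.3.** *Let $\Psi_i$ be independent symmetric continuous $\mathbb B$-valued processes on $[0,1]$, and let $S=\sum_i\Psi_i$. Suppose that for every $I=[u,v]$ and $\lambda\ge|I|^{1/2}$,*
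$$\mathsf P(\|S(v)-S(u)\|>\lambda)\le\frac{A|I|}{\lambda^2},\qquad\sum_i\mathsf P(\operatorname{osc}_I\Psi_i>\lambda)\le\frac{A|I|}{\lambda^2}.$$
*Then for $p\ge0$ and $\lambda\ge2^{-p/2}$,*
$$\mathsf P(\omega_p(S)>100\lambda)\le\sum_{I\in\mathcal D_p}\sum_i\mathsf P(\operatorname{osc}_I\Psi_i>\lambda)+CA^22^{-p}\lambda^{-4}.$$

*Proof.* For $l\ge p$, put $\lambda_l=2^{-(l-p)/8}\lambda\ge2^{-l/2}$ and $\delta_l=A2^{-l}\lambda_l^{-2}$. Call $i$ *large* for $I\in\mathcal D_l$ if $\operatorname{osc}_I\Psi_i>\lambda_l$. By independence, $I$ has two large indices with probability at most $\delta_l^2$.

Let $S_I$ be the sum of the increments of $\Psi_i$ over the left half of $I$, taken over the indices that are not large. Reversing the signs of the large $\Psi_i$ preserves the joint law, so $\mathsf P(\|S_I\|>\lambda_l)\le2\delta_l$. By (F2), $\mathsf P(\|S_I\|>3\lambda_l)\le16\delta_l^2$.

We have $\sum_{l\ge p}2^l\delta_l^2\le CA^22^{-p}\lambda^{-4}$. Hence, outside an event of the stated probability:

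- no index is large at level $p$;
- every $I\in\mathcal D_l$, $l\ge p$, has at most one large index and satisfies $\|S_I\|\le3\lambda_l$.

Fix $u\in I_p\in\mathcal D_p$, and choose nested intervals $I_l\in\mathcal D_l$ containing $u$, with left endpoints $u_l$. In the series
$$S(u)-S(u_p)=\sum_{l\ge p}\{S(u_{l+1})-S(u_l)\},$$
the indices that are not large contribute at most $3\sum_l\lambda_l$ in norm.

Group the remaining terms into maximal runs of consecutive levels with the same large index $i$. A run starting at level $l$ has $l>p$, and it telescopes to an increment of $\Psi_i$ within $I_{l-1}$. Since $i$ is not large for $I_{l-1}$, this increment has norm at most $\lambda_{l-1}$. Different runs start at different levels. Therefore $\|S(u)-S(u_p)\|\le4\sum_l\lambda_l<50\lambda$. ∎

*Proof of Proposition A.1.* For (i)–(iii), we assume until Step 4 that the errors are symmetric.

*Step 1: one parameter.* Let $(h_i)$ be Bessel in $L^2([0,1])$, and put $g_i(u)=\int_0^uh_i$. Then $\sum_i\{g_i(v)-g_i(u)\}^2\le|v-u|$. Lemma C.1, with $a=0$ and $A=1$, gives
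$$\operatorname{osc}_Ig_i\le b_i+2(2^{-r}|I|)^{1/2},\qquad\sum_ib_i^2\le4r^2|I|.\tag{C.1}$$

Chebyshev's inequality and Lemma C.2 verify the hypotheses of Lemma C.3 for $S=\sum_i\varepsilon_ig_i$. Thus, with $k=1$,
$$\mathsf P(\omega_p(S)>100\lambda)\le C\lambda^{-2}\Lambda_k(2^{p/2}\lambda)+C2^{-p}\lambda^{-4},\qquad\lambda\ge2^{-p/2}.\tag{C.2}$$
Taking $h_i=(Lf_i)'$ proves (i). Taking $p=0$ gives
$$\mathsf P(\|S\|_\infty>\lambda)\le C\lambda^{-2},\qquad\lambda>0.\tag{C.3}$$

*Step 2: the truncation level as time.* Let $\|v\|=1$ and $\Pi_0=0$. Put $v_J=(\Pi_J-\Pi_{J-1})v$ and $s_J=\|\Pi_Jv\|^2$. The map
$$Rf=\sum_{J:\,v_J\ne0}\frac{\langle f,v_J\rangle}{\|v_J\|^2}\,\mathbb I_{(s_{J-1},s_J]}$$
is a contraction from $\mathbb H$ to $L^2([0,1])$. With $h_i=Rf_i$, we have
$$\langle\Pi_Jf_i,v\rangle=g_i(s_J).\tag{C.4}$$
So (C.3) proves (ii).

Part (iv) needs no symmetry. The Marcinkiewicz–Zygmund inequality bounds the $L^\theta$ norm of $S(u)-S(u')$ by $C_\theta|u-u'|^{1/2}\max_i\|\varepsilon_i\|_{L^\theta}$. Dyadic chaining and $\sum_l2^{l/\theta-l/2}<\infty$ then give (iv) through (C.4).

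*Step 3: two parameters.* Let $F_i(u)=(L\Pi_Jf_i(u))_J$, with the maximum norm. Apply (C.4) in the direction $\ell_{u'}-\ell_u$, and then (C.1) on $[0,1]$. This verifies the hypothesis of Lemma C.1 with $a=2$ and $A=2r$. Hence Lemma C.2 applies with $k=2$.

For $S=\sum_i\varepsilon_iF_i$, part (ii) supplies the first hypothesis of Lemma C.3, and Lemma C.2 supplies the second. So (C.2) holds with $k=2$, which proves (iii).

*Step 4: removing symmetry.* For independent copies $\varepsilon_i'$, the differences $\varepsilon_i-\varepsilon_i'$ have envelope $8w(t/2)$, which satisfies the same condition (M$_k$). If $U$ is a centered separable process with $\sup_t\operatorname{var}U_t\le\lambda^2/2$, and $U'$ is an independent copy, Chebyshev's inequality gives
$$\mathsf P\Big(\sup_t|U_t|>2\lambda\Big)\le2\,\mathsf P\Big(\sup_t|U_t-U_t'|>\lambda\Big).$$
The relevant variances are at most $C2^{-p}$ in (i) and (iii), and at most $C\|v\|^2$ in (ii). When the variance requirement fails in (ii), the bound is trivial after enlarging $C$. ∎

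## Appendix D. Ancillary lemmas

The first lemma is a truncated variant of the relative perturbation bounds for polar factors in Li (1997).

**Lemma D.1.** *On a finite-dimensional space, let $\Gamma$ be positive definite with eigenpairs $(\gamma_j,\phi_j)$ and $\gamma_{j+1}\le\gamma_j/4$. Let $\widehat\Gamma=\Gamma^{1/2}(\mathrm{Id}+\Xi)\Gamma^{1/2}$, with $\Xi$ self-adjoint and $\|\Xi\|_{\rm op}<1/2$. Put $\Pi_J=\sum_{j\le J}\phi_j^{\otimes2}$. Then, for all $J$ and $l$,*
$$\|\widehat\Gamma_J^{-1/2}\Gamma^{1/2}\|_{\rm op}\le\sqrt2,\qquad\|(\widehat\Gamma_J^{-1/2}\Gamma^{1/2}-\Pi_J)\phi_l\|\le\sqrt2\,\|\Xi\phi_l\|.$$

*Proof.* The first bound follows from $\Gamma^{1/2}\widehat\Gamma^{-1}\Gamma^{1/2}=(\mathrm{Id}+\Xi)^{-1}$. The min-max principle gives $1/2\le\hat\gamma_j/\gamma_j\le3/2$.

Put $x=(\hat\gamma_j/\gamma_l)^{1/2}$. The $\hat\phi_j$-coordinates of $(\widehat\Gamma_J^{-1/2}\Gamma^{1/2}-\Pi_J)\phi_l$ and of $\widehat\Gamma^{-1/2}\Gamma^{1/2}\Xi\phi_l$ are, respectively,
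$$\{x^{-1}\mathbb I(j\le J)-\mathbb I(l\le J)\}\langle\hat\phi_j,\phi_l\rangle\quad\text{and}\quad(x-x^{-1})\langle\hat\phi_j,\phi_l\rangle.$$
The first is no larger than the second in absolute value:

- If $j,l\le J$, use $|x^{-1}-1|\le|x-x^{-1}|$.
- If $j\le J<l$, then $x^2\ge2$, so $x^{-1}\le x-x^{-1}$.
- If $l\le J<j$, then $x^2\le3/8$, so $1\le x^{-1}-x$.
- If $j,l>J$, the first coordinate is zero.

Sum the squares over $j$ and use the first bound. ∎

**Lemma D.2.** *There is a linear isometry $U:L^2([0,1])\to\mathbb W^{1,2}([0,1])$ with $\|Uh\|_\infty\ge(\tanh1)^{1/2}\sup_u|\int_0^uh|$.*

*Proof.* Let $c(u)=\cosh(1-u)\ge1$ and $\chi(u)=1-\tanh(1-u)/\tanh1$. Then $\chi$ is an increasing bijection of $[0,1]$, with $\chi'=1/(c^2\tanh1)$. Put $g(u)=(\tanh1)^{1/2}\int_0^{\chi(u)}h$ and $Uh=cg$. Since $c''=c$,
$$(cg)^2+\{(cg)'\}^2=c^2g'^2+(cc'g^2)'=(h\circ\chi)^2\chi'+(cc'g^2)'.$$
The last term integrates to zero because $g(0)=c'(1)=0$. Thus $U$ is an isometry, and the inequality follows from $c\ge1$. ∎
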